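# MONOTONE POLICIES CAN BE ALMOST BLIND IN A MANY-ARMED BANDIT WITH SWITCHING ARMS

Claude

*Autonomous unpublished manuscript*

One of $N$ Poissonian arms creates reward, and the arms are permuted at unobserved random times. For two arms, a myopic policy is known to be optimal. For every large $N$, we construct a switching law with the following property at all small discount rates. The optimal reward is a fraction $1-o(1)$ of the reward under full information, but every policy which never prefers a less probable arm to a more probable one earns a fraction at most $(\log N)^{1+o(1)}/N$. The exponent of the logarithm is exact: an equal mixture of myopic and uniform play earns at least $c\log N/(N\log\log N)$ times the optimal reward, for every switching law and discount rate. If arms may only be exchanged in pairs, the example holds with $(\log N)^{2+o(1)}/N$.

**Key words:** Many-Armed Bandit, Continuous Time, Switching Arms, Myopic Policy, Worst-Case Ratio.

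**AMS subject classifications:** 90C40, 93E20, 60J27.

## 1. Introduction

In the two-armed bandit of Feldman [7], it is optimal always to play the arm which is more likely to be the better one. Rodman [14] extended this to $N$ arms, one of which differs from the others. Poissonian versions are treated by Presman and Sonin [13].

Donchev [4] let the two Poissonian arms change places at the jumps of an unobserved Poisson process, and showed that the myopic policy remains optimal when the switching is fast enough. If only one arm creates reward, no restriction on the switching rate is needed. In that case, the optimality equation was solved explicitly by Donchev and Yushkevich [6] for the average reward, and by Donchev [5] for the $\beta$-discounted reward.

We ask how much of the result of [5] survives with $N$ arms. Again one arm, the *good* one, emits particles, and the others emit none. At unobserved Poisson times, the arms undergo independent random permutations with a known law. The good arm then follows a Markov chain whose rate matrix $Q$ has zero column sums as well as zero row sums. We call such a matrix *balanced*. By Birkhoff's theorem, every balanced matrix arises in this way. A *symmetric* $Q$ describes the case where each pair of arms is exchanged, as in [5], at its own rate.

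We study all policies for which the posterior distribution $x_t$ of the good arm and the allocation $u_t$ satisfy
$$x_t(i)<x_t(k)\ \Longrightarrow\ u_t(i)\le u_t(k), \tag{1}$$
and call them *monotone*. They include the myopic policy with any treatment of ties, Thompson sampling ($u_t=x_t$), softmax rules, and mixtures of these with uniform play. Their parameters may depend on $Q$ and on the whole past.

Uniform play, which ignores the observations, collects a fraction $1/N$ of the particles. We show that the best monotone policy may collect only $(\log N)^{1+o(1)}/N$ of them in the long run, although another policy collects almost all. We also show that one fixed monotone policy always earns $(\log N)^{1-o(1)}/N$ times the optimal reward. Both results are asymptotic in $N$, and we make no attempt to keep the constants small.

The closest negative results known to us concern arms which evolve independently. Guha, Munagala and Shi [9, Theorem 2.1] show that the myopic policy can lose a factor of order $N$ on two-state arms, each with its own reward and transition probabilities. (For identical, positively correlated two-state arms it is optimal, by Ahmad et al. [1].) Liu, Kuang and Van Roy [12] give nonstationary bandits in which Thompson sampling is nearly the worst policy. These examples are directed against particular rules. Ours keeps the single rewarding arm and the uniform stationary law of [5], and it defeats the whole class (1) for every prior distribution.

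Section 2 describes the posterior process. Section 3 constructs the example and states the two theorems, which are proved in Sections 4 and 5.

## 2. The Posterior Process. Monotone Policies

We choose the unit of time so that the good arm has intensity 1. The good arm $\theta_t$ is a Markov chain with rate matrix $Q=(q_{ik})$ and initial law $x$. The control $u_t$ is a probability vector on the arms, and particles are observed at the arm $\theta_t$ with intensity $u_t(\theta_t)$. Each observation thus reveals the good arm.

A *plan* is a measurable function from $[0,\infty)$ to the probability vectors. A *policy* selects a plan at time 0 and after each observation, and follows it until the next observation. The selection may be randomized and may depend on the past.

Count time from the start of a plan, and let $p_t(i)$ be the probability that $\theta_t=i$ and nothing has yet been observed. Then
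$$p_t'(i)=(p_tQ)(i)-u_t(i)p_t(i), \tag{2}$$
and $x_t$ is proportional to $p_t$. We write $p_t(B)=\sum_{i\in B}p_t(i)$. Equation (2) preserves the order of its solutions. If $Q$ is balanced, the largest coordinate of a nonnegative solution does not increase. All differential relations below hold for almost every $t$.

A plan is monotone if it satisfies (1) for almost every $t$. A policy is monotone if all its plans are. We denote by $\varphi$ a monotone policy of the form
$$u_t(i)=\frac12 w_t(i)+\frac1{2N}, \tag{3}$$
where $w_t$ is a probability vector concentrated on the arms maximizing $p_t$. Such plans exist, as do purely myopic ones. Indeed, Equation (2) then becomes a differential inclusion whose right-hand side is upper semicontinuous, has nonempty compact convex values, and grows linearly; see [2, Chapter 2].

Let $n^\pi(t)$ be the expected number of particles observed in $[0,t]$ under a policy $\pi$. The $\beta$-discounted reward and the value function are
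$$v^\pi(x)=\beta\int_0^\infty e^{-\beta t}n^\pi(t)\,dt,\qquad v(x)=\sup_\pi v^\pi(x). \tag{4}$$
We always have $\beta v\le1$, and uniform play gives $\beta v^\pi=1/N$.

From now on, $N$ is sufficiently large, and $c$ and $C$ denote positive absolute constants which may change from line to line.

## 3. Construction of the Switching Law

The example consists of large rooms joined by thin corridors. A small effort spent in the corridors prevents the good arm from leaving a room unnoticed. A monotone policy cannot make this effort while the many arms of the room are more probable than those of the corridors. We apply the idea twice, so that each large room is itself a smaller example of the same kind.

Set $N_2=N$ and, for $j=2,1$,
$$L_j=\lceil\log_2N_j\rceil,\qquad N_{j-1}=L_j^{64}.$$
Next, set
$$\delta=\frac1{L_1},\qquad d_j=L_j^9,\qquad a_j=\frac{\delta^2}{d_jL_j}. \tag{5}$$
Thus $L_2$ is of order $\log N$ and $L_1$ of order $\log\log N$. Also, $N_j$ exceeds any fixed power of $L_j$, and $L_2$ exceeds any fixed power of $L_1$. When $j$ is fixed, we omit it and write $V=N_{j-1}$, $M=N_j$.

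A *block of level* 0 consists of $N_0$ arms, with the rate $\delta^2/N_0^2$ from each of them to each other.

A *block of level* $j=1,2$ contains $m=\lfloor M/(V+dL)\rfloor$ blocks of level $j-1$, called its *rooms* $R_0,\dots,R_{m-1}$. For each $\alpha$ and each $r=0,\dots,d-1$, we add a *corridor* of new arms $e_1,\dots,e_l$, leading from $R_\alpha$ to $R_{\alpha'}$, where
$$\alpha'\equiv d\alpha+r\pmod m. \tag{6}$$
This is the generalized de Bruijn graph; see Imase and Itoh [10]. Each length $l$ equals $L$ or $L+1$. Since $V+dL\le md$, the lengths can be chosen so that the block has exactly $M$ arms.

The *jumps of level* $j$ along a corridor have the following rates:

- $a/V$ from each arm of $R_\alpha$ to $e_1$;
- $a$ from $e_k$ to $e_{k+1}$;
- $a/V$ from $e_l$ to each arm of $R_{\alpha'}$.

In the *symmetric version*, we add the reverse of every such jump, with the same rate.

The bandit is one block of level 2. We call the corridors of level 1 *inner*, and those of level 2 *outer*. Each room begins $d$ corridors and ends $d$ corridors, and the former lead to $d$ distinct rooms. The following properties result.

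(*a*) The jumps of each level form a balanced matrix. In particular, $Q$ is balanced, and so are the jumps inside any block.

(*b*) A jump which enters a block $B$ lands uniformly on $B$. All arms of $B$ have the same rate of leaving $B$, and it is at most $1/|B|$. A room in a block of level $j$ is left by a jump of level $j$ at rate at most $2da/V$.

(*c*) From any arm of a corridor of level $j$, the mean time to leave the corridor is at most $(L+2)^2/a\le D_j:=L_j^{15}$. Under the jumps of level $j$ alone, the chain started at $e_1$ leaves through the far end with probability at least $\chi_j$. Here $\chi_j=1$ in the first version, and $\chi_j=1/(L_j+2)$ in the symmetric version.

We can now state the results.

**Theorem 3.1:** *For all sufficiently large $N$, the balanced matrix $Q$ constructed above has the following properties, for every prior $x$ and every $0<\beta\le N^{-2}$:*

(*i*) $\beta v(x)\ge1-C/\log\log N$;

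(*ii*) *every monotone policy $\pi$ satisfies*
$$\beta v^\pi(x)\le\frac{\log N\,(\log\log N)^{73}}{N}.$$

*For the symmetric version, the same holds with $(\log N)^2$ in place of the factor $\log N$ in* (*ii*).

The proof gives the same bounds for the long-run average reward.

**Theorem 3.2:** *For all sufficiently large $N$, every rate matrix $Q$ (balanced or not), every prior $x$ and every $\beta>0$, the policy* (3) *satisfies*
$$v^\varphi(x)\ge\frac{c\log N}{N\log\log N}\,v(x).$$

Together, the theorems give
$$\inf_{Q,\,x,\,\beta}\ \sup_{\pi\ \text{monotone}}\frac{v^\pi(x)}{v(x)}=\frac{(\log N)^{1+o(1)}}{N}, \tag{7}$$
whether $Q$ ranges over the balanced matrices or over all rate matrices. If $Q$ ranges over the symmetric matrices only, the infimum lies between $(\log N)^{1-o(1)}/N$ and $(\log N)^{2+o(1)}/N$. We do not determine the exponent in that case.

## 4. Analysis of the Example. (Proof of Theorem 3.1)

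In the four lemmas below, $p_t$ solves Equation (2) for a monotone plan and an arbitrary initial law. Both versions of $Q$ are treated together.

**Lemma 4.1:** *Let $B$ be a block with $V$ arms. Put $h(t)=\min_{i\in B}p_t(i)$ and $\iota(t)=\sum_{k\notin B}p_t(k)q_{ki}$, which is the same for all $i\in B$. Then*
$$h'\ge\iota-2h/V. \tag{8}$$
*If $B$ has level 0, then also*
$$h'\ge\delta^2p_t(B)/V^2-3h/V. \tag{9}$$

**Proof:** For almost every $t$, all arms attaining the minimum have $p_t'(i)=h'(t)$. Among them, choose one with the least $u_t(i)$. By (1), it has the least allocation in $B$, so $u_t(i)\le1/V$. By (*a*) and (*b*),
$$h'\ge\sum_{k\in B,\,k\ne i}q_{ki}\,(p_t(k)-h)+\iota-2h/V.$$
The sum is nonnegative. At level 0, it equals $\delta^2p_t(B)/V^2-\delta^2h/V$. $\square$

Set $\gamma_j=1/(L_j^7N_{j-1})$ and $T_j=3L_j/\gamma_j$. Then
$$T\le dV/4,\qquad e^{-\gamma T}\le M^{-3}. \tag{10}$$

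**Lemma 4.2:** *If $B$ is a block of level $j\in\{1,2\}$, then $|p_t(i)-p_t(B)/N_j|\le e^{-\gamma_jt}$ for all $i\in B$.*

**Proof:** Let $f_i=p_t(i)-p_t(B)/M$ for $i\in B$. By (1),
$$\sum_{i\in B}f_iu(i)p(i)=\frac1{2M}\sum_{i,k\in B}(p(i)-p(k))(u(i)p(i)-u(k)p(k))\ge0.$$
By (*b*), the exchange with the outside of $B$ does not increase $\sum f_i^2$. By (*a*), the jumps inside $B$ contribute $-\sum_{i,k\in B}q_{ik}(f_i-f_k)^2$ to its derivative. Hence
$$\Big(\sum f_i^2\Big)'\le-\mathcal E,$$
where $\mathcal E$ is the sum of $q_{ik}(f_i-f_k)^2$ over the jumps of level $j$ in $B$.

We estimate $\mathcal E$ by the usual path method (compare Diaconis and Stroock [3]). Let $y_\alpha$ be the mean of $f$ over $R_\alpha$, let $\bar y$ be the mean of the $y_\alpha$, and put
$$F=\sum_\alpha\sum_{i\in R_\alpha}(f_i-y_\alpha)^2.$$
For a corridor $\Gamma$, let $\Delta_\Gamma$ be the sum of the squared increments of the sequence $y_\alpha,f_{e_1},\dots,f_{e_l},y_{\alpha'}$. With $\Delta=\sum_\Gamma\Delta_\Gamma$, we have
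$$\mathcal E\ge\frac{da}{V}F+a\Delta.$$

Take $L$ steps of the random walk (6), with independent uniform $r$ and a uniform start $\alpha_0$. This walk is stationary. Given $\alpha_0$, its end $\alpha_L$ is the residue of a number distributed uniformly on $d^L\ge m$ consecutive integers. So it takes each value with probability at least $1/(2m)$. Applying the Cauchy inequality twice, we get
$$\sum_\alpha(y_\alpha-\bar y)^2\le mE(y_{\alpha_0}-y_{\alpha_L})^2\le mL^2E(y_{\alpha_0}-y_{\alpha_1})^2\le\frac{L^2(L+2)}{d}\Delta.$$
Also, $(f_{e_k}-y_\alpha)^2\le(L+1)\Delta_\Gamma$. Consequently,
$$\sum f_i^2\le\sum(f_i-\bar y)^2\le F+(V+2d(L+1))\sum_\alpha(y_\alpha-\bar y)^2+2(L+1)^2\Delta\le\frac{CL^3V}{da}\,\mathcal E.$$
Since $1/(da)\le L^3$, this is at most $\mathcal E/(2\gamma)$. Initially $\sum f_i^2\le1$, and the lemma follows. $\square$

To measure how far a plan loses the good arm, we introduce
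$$z_j=N_j\,\sup_{t\ge0}\ \max_{B\text{ of level }j}\ \min_{i\in B}p_t(i),\qquad j=0,1,2.$$

**Lemma 4.3:** *If $j\in\{1,2\}$ and $z_{j-1}>N_{j-1}^{-2}$, then $z_j\ge c\,\delta^2\chi_jL_j^{-1}z_{j-1}$.*

**Proof:** Choose a block $R$ of level $j-1$, a time $s$ and a number $h_0$ such that $p_s\ge h_0$ on $R$ and $h_0V\ge\max(V^{-2},z_{j-1}/2)$. Let $B$ be the block of level $j$ containing $R$.

By Equation (8), $p_{s+t}\ge h_1:=e^{-2}h_0$ on $R$ for $0\le t\le V$. During this period, (1) gives $u(i)\le1/V$ at every arm with $p(i)<h_1$. Put
$$g_t=h_1e^{-t/V}\mathbf 1_Re^{tQ},$$
so that $g_t\le h_1$. On the set of arms where $g_t>p_{s+t}$, we therefore have $(g-p)'\le(g-p)Q$. The sum of the right-hand side over this set is nonpositive. Hence $\sum_i(g-p)^+$ remains zero, and $p_{s+V}\ge g_V$.

Consider a corridor leading from $R$ to a room $R'$, and start the chain in $R$. We use (*b*) and (*c*).

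- With probability at least $ae^{-1/2}/2$, the first exit from $R$ occurs before time $V/2$ and leads to the arm $e_1$ of this corridor.
- The chain then reaches $R'$ through the corridor within time $V/2$ with probability at least $\chi-2D/V-V/M\ge\chi/2$. The term $V/M$ accounts for jumps of a higher level.
- It then stays in $R'$ until time $V$ with probability at least $e^{-1}$, and is uniformly distributed there.

It follows that $p_{s+V}\ge h_2:=ca\chi h_0$ on a union $U$ of $d$ rooms of $B$.

Let $\tilde p$ solve Equation (2), with the same plan, starting from $h_2\mathbf 1_U$ at time $s+V$. Then $\tilde p\le p$ and $\tilde p\le h_2$, whence
$$\tilde p(B)'\ge-h_2-\tilde p(B)/M\ge-2h_2.$$
By Equation (10), the mean of $p_{s+V+T}$ over $B$ is at least
$$\frac{h_2dV}{2M}\ge\frac{c\,da\chi\,h_0V}{M}\ge2M^{-3}.$$
By Lemma 4.2, the minimum over $B$ is at least half of the mean. It remains to recall that $da=\delta^2/L$. $\square$

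An observation in an outer corridor may be followed by many more there. The next lemma shows that a monotone plan seldom starts such a run.

**Lemma 4.4:** *The probability that the first observation occurs in an outer corridor, after $\theta$ has been in a block of level 1, is at most $\varepsilon:=1/(2D_2+2)$.*

**Proof:** Here $j=2$. Let $t_0=\sqrt V=L^{32}$. The probability of a jump from a room to an outer corridor before $t_0$ is at most $t_0/V$. This bounds the contribution of observations before $t_0$. Together with (*c*), it also shows that the mass of $p_{t_0}$ in the outer corridors is at most $t_0/V+D/t_0$.

For $t\ge t_0$, set
$$y_\alpha=\frac{p_t(R_\alpha)}V,\qquad\kappa_\alpha=\sum_{i\in R_\alpha}u_t(i)p_t(i),\qquad I_\alpha=\sum_{i\in R_\alpha}(p_tQ)(i),\qquad\eta=e^{-\gamma_1t}.$$
Thus $Vy_\alpha'=I_\alpha-\kappa_\alpha$. Fix an outer corridor $\Gamma$ joining $R_\alpha$ and $R_{\alpha'}$, and let
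$$b=\max(y_\alpha,y_{\alpha'})-\eta,\qquad S=\{i\in\Gamma:p_t(i)\ge b\},\qquad X_\Gamma=\sum_{i\in\Gamma}(p_t(i)-b)^+.$$

By Lemma 4.2, $p_t\ge b$ throughout one of the two rooms. Hence (1) gives
$$u(i)p(i)\le(\kappa_\alpha+\kappa_{\alpha'})/V,\qquad i\in\Gamma\setminus S.$$

Since $Q$ is balanced, the sum of the rates into $S$ equals the sum of the rates out of $S$. This sum is at most $2a(L+1)\le1$. The inflow is at most $b+\eta$ times this sum, and the outflow is at least $b$ times it. Therefore $\sum_{i\in S}(pQ)(i)\le\eta$.

Moreover, $X_\Gamma'=\sum_{i\in S}(p'(i)-b')$ almost everywhere, and $-b'\le|y_\alpha'|+|y_{\alpha'}'|$. Combining these facts with Equation (2), we obtain
$$\sum_{i\in\Gamma}u(i)p(i)\le\eta-X_\Gamma'+\frac{L+1}V\big(2\kappa_\alpha+2\kappa_{\alpha'}+|I_\alpha|+|I_{\alpha'}|\big). \tag{11}$$

Clearly $\int_0^\infty\sum\kappa_\alpha\,dt\le1$. The integral $\int_0^T\sum|I_\alpha|\,dt$ does not exceed the mean number of jumps between rooms and outer corridors in $[0,T]$, which is at most $1+2T/V\le d$.

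For later times, note that $I_\alpha$ vanishes for constant $p$ and involves rates with sum at most $4da\le1$. Lemma 4.2 thus gives $|I_\alpha|\le e^{-\gamma_2t}$. By Equation (10), $\int_T^\infty\sum|I_\alpha|\,dt\le1$.

Now sum Equation (11) over $\Gamma$, each room appearing $2d$ times, and integrate from $t_0$ to infinity. The probability in the lemma is at most
$$\frac{2t_0}V+\frac D{t_0}+N(1+\gamma_1^{-1})e^{-\gamma_1t_0}+\frac{Cd^2L}V.$$
Since $\gamma_1^{-1}=L_1^{71}\le L$, this is at most $2L^{-17}<\varepsilon$. $\square$

**Proof of (*ii*):** Fix a monotone policy and a time $t$. Write
$$n=n^\pi(t)=n_0+n_1+n_2,$$
according as the observations occur in blocks of level 0, in inner corridors, or in outer corridors. Each observation in $[0,t]$ starts a plan with its own $z_0,z_1,z_2$. Let $Z_j$ be the expected sum of $z_j$ over these observations.

By Equation (8) for the whole bandit, a plan observes nothing during its first $N$ units of time with probability at least $e^{-2}z_2$. At most $1+t/N$ observations in $[0,t]$ can be followed by such a silence. Hence
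$$Z_2\le e^2(1+t/N). \tag{12}$$

We now bound $Z_2$ from below. A *sojourn* is a maximal time interval which $\theta$ spends in one corridor. Let $s_j$ be the expected number of sojourns in corridors of level $j$ which contain an observation made by time $t$. Applying (*c*) at the first observation of each sojourn gives
$$n_j\le(D_j+1)s_j,\qquad j=1,2. \tag{13}$$
Lemma 4.4 gives $s_2\le1+\varepsilon n$, and so
$$n_0+n_1\ge n/2-D_2-1. \tag{14}$$

Suppose that a plan starts in a block $B$ of level 0. Then $p(B)\ge e^{-2}$ during the first unit of time, and Equation (9) yields $z_0\ge c\delta^2/N_0=cL_1^{-66}$.

Suppose that it starts in an inner corridor, and let $f$ be the probability that $\theta$ leaves this corridor before the next observation. With probability at least
$$f-D_1/N_0-N_0/N_1\ge f-2D_1/N_0,$$
it passes unobserved into one of the two end rooms before time $N_0$. One of these rooms receives at least half of this mass. Equation (8) then yields $z_0\ge(f-2D_1/N_0)/(2e^2)$.

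Every sojourn counted in $s_1$, except possibly one in progress at time $t$, has its last observation in $[0,t]$. Hence the expected sum of the numbers $f$ is at least $s_1-1$. By Equation (13),
$$Z_0\ge cL_1^{-66}n_0+\frac1{2e^2}\Big(\frac{n_1}{D_1+1}-1-\frac{2D_1n_1}{N_0}\Big)\ge cL_1^{-66}(n_0+n_1)-1. \tag{15}$$

If $z_0>N_0^{-2}$, Lemma 4.3 gives $z_1\ge cL_1^{-4}z_0>N_1^{-2}$, so the lemma can be applied again. In every case, therefore,
$$z_2\ge c\chi_2L_1^{-6}L_2^{-1}(z_0-N_0^{-2}).$$
Since $N_0^{-2}=L_1^{-128}$, Equations (14) and (15) imply
$$Z_2\ge c\chi_2L_1^{-6}L_2^{-1}\big(cL_1^{-66}n-CD_2\big).$$
Comparing this with Equation (12), we arrive at
$$n^\pi(t)\le\frac{CL_1^{72}L_2}{\chi_2}\cdot\frac tN+L_2^{16}.$$
Substitution in Equation (4) proves (*ii*) for both versions. $\square$

**Proof of (*i*):** Play uniformly until the first observation. After an observation at an arm $i$, we define sets of arms for $j=2$, and also for $j=1$ unless $i$ lies in an outer corridor.

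If $i$ lies in a corridor of level $j$, let $R^j$ be the union of its end rooms. Otherwise, let $R^j$ be the block of level $j-1$ containing $i$. Let $\Gamma^j$ be the union of the corridors of level $j$ with an end in $R^j$; there are at most $4d_j$ of them. Put $W^j=R^j\cup\Gamma^j$.

We use a constant plan. It spreads the mass $\delta$ uniformly over each $R^j$, over each $\Gamma^j$, and over the set of all arms. The remainder, at least $1-5\delta$, goes to $i$. Thus
$$u\ge a_j\ \text{ on }\Gamma^j,\qquad u\ge\frac{\delta}{2N_{j-1}}\ \text{ on }W^j,\qquad u\ge\frac\delta N\ \text{ everywhere}. \tag{16}$$

Let $\psi_j=1$ on $R^j$ and on the corridors of $\Gamma^j$ with both ends in $R^j$. On the other corridors of $\Gamma^j$, let $\psi_j=2^k$ at the $k$-th arm counted from $R^j$. Outside $W^j$, let $\psi_j=2^{L_j}$.

The jumps of levels up to $j$ increase $\psi_j$ at a mean rate at most $a\psi_j$ on $\Gamma^j$, and at most $2da/V\le\delta/(2V)$ on $R^j$. By Equation (16), both rates are at most $u\psi_j$. Hence $\psi_j(\theta_t)$, replaced by zero after an observation or a jump of a higher level, is a supermartingale up to the exit from $W^j$. From an arm with $\psi_j\le2$, the chain therefore leaves $W^j$ unobserved by a jump of level $j$ with probability at most $2/N_j$.

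It follows from Equation (16) that, from an arm with $\psi_2\le2$, the mean time to the next observation is at most
$$\frac{2N_1}\delta+\frac2N\cdot\frac N\delta\le\frac{4N_1}\delta. \tag{17}$$
On leaving $W^1$, the chain is at an arm with $\psi_2\le2$. From an arm with $\psi_1\le2$, the mean time is thus at most
$$\frac{2N_0}\delta+\Big(\frac2{N_1}+\frac{2N_0}\delta\cdot\frac{2d_2a_2}{N_1}\Big)\frac{4N_1}\delta\le\frac{CN_0}\delta. \tag{18}$$
Equation (18) applies after a jump from $i$ of level 0 or 1, and Equation (17) after a jump from $i$ of level 2.

Call a moment *lost* if nothing has been observed yet, or if $\theta$ has jumped since the last observation. At all other moments, the reward rate is at least $1-5\delta$. The lost periods which begin by time $T_2$ have mean total length at most $T_2+N/\delta\le2N/\delta$.

Lemma 4.2, applied to the uniform plan, shows that $P(\theta_s=k)\le2/N$ for all $k$ at $s=T_2$. The same then holds for all $s\ge T_2$. By Equation (5), the sum of all rates of levels 0 and 1 is at most $CN\delta^2/N_0$, and the sum of all rates of level 2 is at most $CN\delta^2/N_1$. So, by Equations (17) and (18), the lost periods which begin in $(T_2,t]$ have mean total length at most $C\delta t$.

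For this policy, therefore,
$$n^\pi(t)\ge(1-C\delta)t-2N/\delta.$$
Equation (4) gives (*i*), and Theorem 3.1 is proved. $\square$

## 5. The Logarithmic Guarantee. (Proof of Theorem 3.2)

We run $\varphi$ and an arbitrary policy $\pi$ on the same chain $\theta$. Each policy sees only its own particles, and the two observation processes are conditionally independent given $\theta$.

The next lemma says that if $\varphi$ is likely to miss the good arm for a long time, no plan is safe from doing so. Its second bound is a form of the standard estimate for greedy algorithms; compare Fisher, Nemhauser and Wolsey [8].

**Lemma 5.1:** *Let $\tau$ and $\tau'$ be the first observation times under a plan of the form* (3) *and under an arbitrary plan, with the same initial law. If $s=P(\tau>T)$, then*
$$P(\tau'>T)\ge s\,e^{-2(1-s)/s}\ge1-3(1-s).$$

**Proof:** Let $p_t$ correspond to the first plan. By Equations (2) and (3), $\int_0^T\max_ip_t(i)\,dt\le2(1-s)$. Also, $P(\theta_t=i\mid\tau>T)\le p_t(i)/s$ for $t\le T$. If $u$ is the second plan, Jensen's inequality gives
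$$P(\tau'>T\mid\tau>T)=E\Big[e^{-\int_0^Tu_t(\theta_t)dt}\,\Big|\,\tau>T\Big]\ge e^{-2(1-s)/s}.$$
The second bound follows from $e^{-y}\ge1-y$. $\square$

In view of Equation (4), it suffices to prove that, for every horizon $H$,
$$n^\varphi(H)\ge\frac{c\log N}{N\log\log N}\,n^\pi(H). \tag{19}$$

By Lemma 5.1,
$$n^\pi(H)\le(1+H)P(\tau'\le H)\le3(1+H)\,n^\varphi(H).$$
This settles the case $H\le\sqrt N$. Since $n^\varphi(H)\ge H/(2N)$, Equation (19) also holds if $n^\pi(H)\le H/\log N$. We may thus assume that
$$H>\sqrt N,\qquad n^\pi(H)>H/\log N. \tag{20}$$

Set
$$J=\Big\lfloor\frac{\log N}{100}\Big\rfloor,\quad K=\Big\lfloor\frac J{4\log\log N}\Big\rfloor,\quad W=N^{1/4},\quad H_0=H-N^{1/3},$$
and $b_r=e^{4r}(\log N)^2$ for $r=1,\dots,J$. Note that $W+b_J(1+W)\le N^{1/3}$.

The uniform part of (3) produces observations at the times of a Poisson process with rate $1/(2N)$, which is independent of $\theta$ and of $\pi$. Call these observations *free*. We shall show that sufficiently many of them are quickly followed by $K$ further observations.

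Fix $t\le H_0$ and insert a free observation at time $t$. This does not change the joint law of $\theta$ and the observations of $\pi$. Let $t=\sigma_0<\sigma_1<\cdots$ be the observation times of $\varphi$ from then on, and let $\mathcal F_k$ be the joint history of both policies at time $\sigma_k$. Define
$$T_{k,r}=b_r(1+\sigma_k-t),\qquad s_{k,r}=P(\sigma_{k+1}-\sigma_k>T_{k,r}\mid\mathcal F_k).$$
Let $A_t$ be the event that $\pi$ makes an observation in $(t-1,t]$. Let $E_{t,r}$ be the event that $A_t$ occurs and $s_{k,r}>1/r$ for some $k$ with $\sigma_k\le t+W$.

**Lemma 5.2:** *The following inequalities hold:*
$$\int_0^{H_0}P(A_t)\,dt\ge\frac{n^\pi(H)-N^{1/3}-1}{e}, \tag{21}$$
$$\int_0^{H_0}\sum_{r=1}^JP(E_{t,r})\,dt\le\frac H{(\log N)^2}, \tag{22}$$
$$P(\sigma_K\le t+W)\ge\frac12P(A_t)-\sum_{r=1}^JP(E_{t,r}). \tag{23}$$

**Proof:** Each observation of $\pi$ in $[0,H_0-1]$ is followed by a silent unit interval with conditional probability at least $e^{-1}$. These intervals are disjoint, and $A_t$ occurs throughout them. As the reward rate is at most 1, this gives Equation (21).

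The observations of $\pi$ divide $[0,H]$ into gaps. To a gap with left end $g$ and length $\ell$, attach the interval $[g+1-\ell/b_r,\ g+1]$. Let $G_r$ be the union of these intervals. Its length is at most $H/b_r$.

On $E_{t,r}$, take the first $k$ with $s_{k,r}>1/r$. At time $\sigma_k$, the good arm is known, and we can apply Lemma 5.1 to the rest of the current plan of $\pi$. With conditional probability at least $e^{-2r}/r\ge e^{-3r}$, the policy $\pi$ observes nothing in $(\sigma_k,\sigma_k+T_{k,r}]\subset[0,H]$.

In that case, the gap covering this interval has $t-1<g\le\sigma_k$ and $\ell\ge b_r(1+\sigma_k-t)$. These inequalities imply $t\in G_r$. Hence $P(E_{t,r})\le e^{3r}P(t\in G_r)$. Integrating over $t$ and summing over $r$, we get Equation (22).

To prove Equation (23), let $\nu$ be the first $k$ such that either $\sigma_k>t+W$, or $s_{k,r}>1/r$ for some $r\le J$. Let $\xi_k$ be the least $r\le J$ with $\sigma_{k+1}-\sigma_k\le T_{k,r}$, and put $\xi_k=J+1$ if there is none. On $\{k<\nu\}$,
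$$E(\xi_k\mid\mathcal F_k)=1+\sum_{r=1}^Js_{k,r}\le2+\log J\le\frac J{2K}.$$
By Markov's inequality, $\sum_{k<K\wedge\nu}\xi_k\le J$ with conditional probability at least $1/2$, given $\mathcal F_0$.

On this event, the $k$-th step multiplies $1+\sigma_k-t$ by at most $2b_{\xi_k}$ for every $k<K\wedge\nu$. Therefore
$$\log(1+\sigma_{K\wedge\nu}-t)\le4J+K\log\big(2(\log N)^2\big)\le5J<\log W.$$
If, in addition, $A_t$ occurs and none of the $E_{t,r}$ does, then $\nu<K$ is impossible. Thus $\sigma_K\le t+W$. Since $A_t\in\mathcal F_0$, Equation (23) follows. $\square$

It remains to count the observations of $\varphi$. Consider the free observations at times $t\le H_0$ which are followed by at least $K$ observations in $(t,t+W]$, and have no other free observation in $[t-W,t)$. The corresponding intervals $(t,t+W]$ are disjoint and lie in $[0,H]$.

We use the Mecke formula [11, Theorem 4.1]. It states that the expected number of points of a Poisson process having a given property equals the integral, against the intensity, of the probability that a point inserted at $t$ has this property. Hence
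$$n^\varphi(H)\ge\frac K{2N}\int_0^{H_0}\Big(P(\sigma_K\le t+W)-\frac W{2N}\Big)dt.$$
By Lemma 5.2 and Equation (20),
$$n^\varphi(H)\ge\frac K{2N}\Big(\frac{n^\pi(H)-N^{1/3}-1}{2e}-\frac H{(\log N)^2}-\frac{HW}{2N}\Big)\ge\frac K{12N}\,n^\pi(H).$$
This is Equation (19), and Theorem 3.2 is proved. $\square$
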